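# AN ACCURACY THRESHOLD IS UNAVOIDABLE FOR LINEARLY CONVERGENT NONADAPTIVE UZAWA ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence theorems for the nonlinear inexact Uzawa algorithm require the relative error δ of the inner solver to lie below a threshold. We ask whether a different iteration can remove this restriction. We consider all nonadaptive algorithms, that is, those with coefficients fixed in advance, and allow unlimited memory and variable parameters. The Schur complement preconditioner is assumed to be spectrally equivalent, but not exact. We prove that if the worst-case error decays geometrically in the number of inner solves for one value δ₀ > 0, then it grows geometrically for some δ < 1. In contrast, any prescribed subgeometric decay can be attained for all δ < 1 at once. The best rate compatible with stability at δ = 1 − η is shown to lie between constant multiples of $\sqrt{\eta/\log(1/\eta)}$ and $\log\log(1/\eta)/\log(1/\eta)$. For stationary multistep Uzawa algorithms with one solve per step, it is of order η up to a logarithmic factor.

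**Key words.** saddle point problems, inexact Uzawa algorithm, nonlinear preconditioners, lower bounds

**AMS subject classifications.** 65F10, 65Y20

## 1. Introduction.

This paper gives a limit on how far the theory of the inexact Uzawa algorithm can be improved. Let $H_1$ and $H_2$ be finite dimensional real Hilbert spaces, and consider

$$\begin{pmatrix}A&B^T\\ B&0\end{pmatrix}\begin{pmatrix}X\\ Y\end{pmatrix}=\begin{pmatrix}F\\ G\end{pmatrix},\tag{1.1}$$

where $A$ is symmetric and positive definite on $H_1$ and $B:H_1\to H_2$. We are given a symmetric positive definite preconditioner $Q_B$ with

$$(1-\gamma)(Q_BV,V)\le (BA^{-1}B^TV,V)\le (Q_BV,V)\quad\text{for all }V\in H_2.\tag{1.2}$$

We are also given a possibly nonlinear map $\Psi$ of *accuracy* $\delta$, meaning that

$$\|\Psi(\phi)-A^{-1}\phi\|_A\le\delta\|\phi\|_{A^{-1}}\quad\text{for all }\phi\in H_1.\tag{1.3}$$

The inexact Uzawa algorithm [4], [8] uses $\Psi$ in place of $A^{-1}$ in the iteration of [1].

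Bramble, Pasciak and Vassilev [4] proved two theorems of different character. If $\Psi$ is linear, symmetric and properly scaled, the algorithm converges geometrically for every $\delta<1$. For general $\Psi$, they obtain convergence when $\delta<(1-\gamma)/(3-\gamma)$. They note this difference in their Remark 4.1. They also emphasize that the outer iteration computes no inner products.

The threshold was later relaxed [5], [10], and $\delta<1/3$ is known to suffice [2]. A related condition for inexactness in both updates is given in [3]. Any *specified* $\delta<1$ can be handled by damping or by repeating the inner solve, although this slows the iteration when $\Psi$ happens to be accurate. Other variants compute their parameters from inner products [9], [11].

For the positive definite problem $AX=F$ there is no such difficulty: the iteration $X\leftarrow X+\Psi(F-AX)$ converges geometrically for every $\delta<1$. It is natural to look for an iteration for (1.1), free of inner products, with the same property. One might use momentum, augmentation, variable steps, restarts or several coupled sequences of iterates.

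We show that, for $\gamma>0$, no such iteration exists. A geometric worst-case error bound at one accuracy $\delta_0>0$ forces geometric growth of the worst-case error at some $\delta<1$ (Corollary 3.1). Thus the difference between the two theorems of [4] cannot be removed by a better analysis or by a better nonadaptive algorithm. The result is sharp in the sense that every subgeometric bound can be achieved without a threshold (Theorem 5.1).

We also estimate the rate that remains available when stability is required at $\delta=1-\eta$. Our bounds match up to a logarithm for stationary multistep Uzawa algorithms with one solve per step. For general nonadaptive algorithms they do not match. The lower bounds concern the whole class (1.2)–(1.3), rather than a particular discretization or inner solver.

We know of no earlier lower bound of this kind for (1.1). The complexity bounds of [13], [15] concern exact oracles and the dependence on condition numbers. Closest in spirit are the trade-offs between speed and robustness in convex minimization. These were studied for absolute errors in [7], and for relative errors within a family of momentum methods in [6].

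Section 2 defines the class of algorithms. Section 3 states the main theorem and reduces it to a problem about triangular matrices, which is solved in Section 4. Section 5 contains two constructions, and Section 6 treats stationary algorithms.

## 2. Nonadaptive Uzawa algorithms.

We fix $\gamma,\delta_0\in(0,1)$. The letters $c$ and $C$ denote positive constants depending at most on these two numbers. We start from the algorithm of [4], with a damping parameter $0<\tau\le1$.

**ALGORITHM 2.1 (NONLINEAR UZAWA).** *For $i=0,1,\dots$, set*

$$X_{i+1}=X_i+\Psi(F-AX_i-B^TY_i),\qquad Y_{i+1}=Y_i+\tau Q_B^{-1}(BX_{i+1}-G).$$

An evaluation of $\Psi$ is a *call*. With $m$ calls we obtain a map $\Psi_m$ of accuracy $\delta^m$, given by $\Psi_1=\Psi$ and $\Psi_{m+1}(\phi)=\Psi_m(\phi)+\Psi(\phi-A\Psi_m(\phi))$. A starting guess can be absorbed into the data, so in the next definition we take it to be zero.

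**ALGORITHM 2.2 (GENERAL NONADAPTIVE ALGORITHM).** *For $k=1,\dots,n$, set*

$$D_k=\Psi\Big(f_kF+f_k'B^TQ_B^{-1}G-\sum_{j<k}\big(a_{kj}A+b_{kj}B^TQ_B^{-1}B\big)D_j\Big).$$

*Return $\tilde X=\sum_k\xi_kD_k$ and $\tilde Y=Q_B^{-1}\big(\xi'_0G+\sum_k\xi'_kBD_k\big)$.*

The coefficients are arbitrary real numbers. They may depend on $n$, on $\gamma$ and on any target accuracies, but not on the problem or on $\Psi$. Every fixed sequence of linear combinations and applications of $A,B,B^T,Q_B^{-1},\Psi$ has this form, provided that it does not identify $H_1$ or $H_2$ with its dual. This includes all the devices mentioned in Section 1. Nothing is assumed about the internal workings of $\Psi$.

We measure errors in the norm $(\|\cdot\|_A^2+\|\cdot\|_{Q_B}^2)^{1/2}$. Let $\mathcal E(\delta)$ be the supremum of the relative error of $(\tilde X,\tilde Y)$ over all problems satisfying (1.2), of any dimension, and all $\Psi$ satisfying (1.3).

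A *nonadaptive method* is a sequence of such algorithms, of which the $n$th uses at most $n$ calls and has error $\mathcal E_n(\delta)$. For an iteration, we take the last iterate completed within $n$ calls. The *rate* of a method is

$$r(\delta)=\liminf_{n\to\infty}\,-\frac1n\log\mathcal E_n(\delta).$$

We write $r_*(\eta)$ for the supremum of $r(\delta_0)$ over all nonadaptive methods for which $\mathcal E_n(1-\eta)$ is bounded.

These definitions are invariant under the change of variables $X\mapsto A^{1/2}X$, $Y\mapsto Q_B^{1/2}Y$. In all proofs we therefore take $A=I$ and $Q_B=I$, so that $(1-\gamma)I\le BB^T\le I$. The following estimate is a variant of those in [4, Section 4].

**LEMMA 2.1.** *Let $\kappa=(1-\gamma)/2$. For the errors $E_i^X,E_i^Y$ of Algorithm 2.1, put $\nu_i=\|E_i^Y\|+\kappa\|E_i^X+B^TE_i^Y\|$. Then*

$$\nu_{i+1}\le\max\{1-\tau\kappa,\ \delta(1+2\tau/\kappa)\}\,\nu_i .$$

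*Proof.* Let $y=E_i^Y$, $\phi=E_i^X+B^Ty$ and $w=\phi-\Psi(\phi)$. The next values of $y$ and $\phi$ are $(I-\tau BB^T)y+\tau Bw$ and $w+\tau B^TB(w-B^Ty)$. Their norms are at most $(1-2\tau\kappa)\|y\|+\tau\delta\|\phi\|$ and $\tau\|y\|+(1+\tau)\delta\|\phi\|$, respectively. Add $\kappa$ times the second bound to the first. ∎

The quantity $\nu_i$ is equivalent to the error norm, with constants depending only on $\gamma$. The factor in the lemma is $1-\kappa$ if $\tau=1$ and $\delta\le\kappa/6$. It is $1-\kappa^2\eta/4$ if $\tau=\kappa\eta/4$ and $\delta\le1-\eta$. Damping therefore gives $r_*(\eta)\ge c\eta$.

## 3. A lower bound for all nonadaptive algorithms.

The main result of the paper is the following.

**THEOREM 3.1.** *Let $\gamma,\delta_0\in(0,1)$. There are $C_*,\eta_*>0$, depending only on $\gamma$ and $\delta_0$, with the following property. Let $0<\eta<\eta_*$ and*

$$\varepsilon=C_*\frac{\log\log(1/\eta)}{\log(1/\eta)}.$$

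*If $n\ge n_*(\eta,\gamma,\delta_0)$, then no nonadaptive algorithm with at most $n$ calls satisfies both*

$$\mathcal E(\delta_0)\le e^{-\varepsilon n}\qquad\text{and}\qquad \mathcal E(1-\eta)\le e^{\eta n}.\tag{3.1}$$

*In particular, $r_*(\eta)\le\varepsilon$.*

Since $\varepsilon\to0$ as $\eta\to0$, we obtain the next statement at once.

**COROLLARY 3.1.** *Let $\gamma,\delta_0\in(0,1)$. If a nonadaptive method has $r(\delta_0)>0$, then there is a $\delta<1$ such that $\mathcal E_n(\delta)>e^{(1-\delta)n}$ for all sufficiently large $n$.*

*Remark 3.1.* As in the convergence theorems of [4], the bounds are uniform over problems. The problem and the nonlinear map that produce a large error may depend on $n$.

*Remark 3.2.* The assumption $\gamma>0$ is necessary. If $\gamma=0$, then $\tilde Y=Q_B^{-1}(B\Psi_m(F)-G)$ and $\tilde X=\Psi_m(F-B^T\tilde Y)$ have relative error at most $C\delta^m$.

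*Remark 3.3.* Nonadaptivity is also necessary. For each $m\le\log_2n$, run Algorithm 2.1 with $\tau=1$ and $\Psi_m$, on a budget of $n2^{-m-1}$ calls. Return the candidate whose residuals $\phi_1,\phi_2$ minimize $(\Psi(\phi_1),\phi_1)+(Q_B^{-1}\phi_2,\phi_2)$. By (1.2) and (1.3), this quantity is equivalent to the squared error, with constants depending on $\gamma$ and $\delta$. Hence the rate is positive for every $\delta<1$.

The proof of the theorem proceeds as follows. Each inequality in (3.1) yields a weighting of the calls, and the ratio of the two weightings assigns a *level* to each call. We then construct a descent iteration on coefficient vectors. Fast convergence implies that this iteration almost preserves the value of the output functional. Stability implies that it drives the vector to zero. These conclusions are incompatible.

We use only problems with $G=0$, and only the output $\tilde X$. Let $a$ and $b$ be the strictly lower triangular matrices of coefficients. Regard $f$ as a column and $\xi$ as a row. If a row of $(f,a,b)$ vanishes or repeats an earlier row, the corresponding call can be eliminated. We may thus assume that the rows are nonzero and distinct. Put

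$$T_s=I+a+sb,\qquad W_s=T_s^{-1},\qquad\Sigma=\{0\}\cup[1-\gamma,1].$$

Let $\pi(0)=1$, and let $\pi(s)=0$ for $s\ne0$. We write $|\cdot|$ for the Euclidean norm of a coefficient vector and $\|\cdot\|$ for the associated matrix norm.

The first lemma uses the lossless S-procedure of robust control [14], which is also the duality behind performance estimation [16].

**LEMMA 3.1.** *Let $0<\delta<1$, $E>0$ and $\mathcal E(\delta)\le E\sqrt{1-\gamma}$. There is a positive diagonal matrix $\Omega$ such that, for all $s\in\Sigma$,*

$$\|\Omega(I-W_s)\Omega^{-1}\|\le1/\delta,\qquad|\Omega W_sf|\le2E/\delta,$$

$$|\xi W_s\Omega^{-1}|\le1,\qquad|\xi W_sf-\pi(s)|\le2E.$$

*Proof.* For $s\in\Sigma$, $\varphi\in\mathbb R$ and a coefficient vector $u$, put

$$w=T_su-\varphi f,\qquad \rho=u-w,\qquad z=\xi u-\pi(s)\varphi .$$

Let $\mathcal C$ be the convex cone of finite sums of the vectors $\big(z^2-E^2\varphi^2,(\delta^2\rho_k^2-w_k^2)_k\big)$.

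Suppose that such a sum, formed from triples $(s_i,\varphi_i,u^i)$, has all entries positive. By adding triples with $\varphi=0$ and $u=0$, we may assume that $0$ and $1$ occur among the $s_i$. Take a problem with $B^TB=\operatorname{diag}(s_i)$ and $F=(\varphi_i)_i$, so that $X=(\pi(s_i)\varphi_i)_i$. Put $D_k=(u_k^i)_i$, and let $\Phi_k$ be the resulting argument of the $k$th call. Then

$$\|D_k-\Phi_k\|<\delta\|\Phi_k\|\quad\text{for all }k,\qquad\|\tilde X-X\|>E\|F\|.$$

The $\Phi_k$ are distinct nonzero linear functions of $(F,D_1,D_2,\dots)$. A small perturbation of these variables therefore makes their values distinct while preserving the inequalities. Define $\Psi(\Phi_k)=D_k$, and $\Psi(\phi)=\phi$ elsewhere. This map has accuracy $\delta$. Since $\|F\|^2\ge(1-\gamma)(\|X\|^2+\|Y\|^2)$, we have contradicted the hypothesis.

Thus $\mathcal C$ is disjoint from the open positive orthant, and some nonzero vector $(\lambda_0,\lambda_1,\dots)\ge0$ has nonpositive product with every element of $\mathcal C$.

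Some element of $\mathcal C$ has all entries after the first positive. To see this, take $B^TB=\operatorname{diag}(0,1)$. Successively for each $k$, perturb the earlier variables so that $\Phi_k\ne0$, and set $D_k=\Phi_k$. It follows that $\lambda_0>0$, and we normalize $\lambda_0=1$.

Each $\rho_k$ is a linear function of $\varphi,w_1,\dots,w_{k-1}$, with coefficients bounded on $\Sigma$. Hence $\sum\vartheta^k\rho_k^2\le E^2\varphi^2+\sum\vartheta^kw_k^2$ for small $\vartheta>0$. With $\Omega^2=\operatorname{diag}(\lambda_k+\vartheta^k)$, we obtain

$$z^2+\delta^2|\Omega\rho|^2\le2E^2\varphi^2+|\Omega w|^2 .$$

Finally, $u=W_s(\varphi f+w)$. Taking first $\varphi=0$ and then $w=0$ gives the four bounds. ∎

From now until the end of Section 4 we assume (3.1). We take $\eta$ sufficiently small, and then $n$ sufficiently large, independently of the algorithm. Put

$$L=\varepsilon n,\qquad\Gamma=e^{3\eta n},\qquad\Lambda=\eta^{-2},\qquad C_0=\frac{2}{\delta_0\sqrt{1-\gamma}},\qquad C_*=5000\log C_0 .$$

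Apply Lemma 3.1 with $\delta=1-\eta$, and conjugate further by $\operatorname{diag}(\zeta^k)$. The conjugate of $I-W_s$ is a polynomial in $\zeta$. It vanishes at zero and has norm at most $1/\delta$ on $|\zeta|=1$. By Schwarz's lemma, its norm at $\zeta=\delta^2$ is at most $\delta$. We absorb this combined diagonal scaling into $a,b,f,\xi$. Then

$$\|I-W_s\|\le1-\eta,\qquad|W_sf|\le\Gamma,\qquad|\xi W_s|\le\Gamma\qquad(s\in\Sigma).\tag{3.2}$$

Next apply the lemma with $\delta_0$. In the new coordinates, write its weight as $e^{t-L}$, where $t=\operatorname{diag}(t_k)$. We call $t_k$ the *level* of call $k$. For $s\in\Sigma$,

$$\begin{gathered}\|e^t(I-W_s)e^{-t}\|\le C_0,\qquad\|e^tW_se^{-t}\|\le C_0,\qquad|e^tW_sf|\le C_0,\\ |\xi W_se^{-t}|\le e^{-L},\qquad|\xi W_sf-\pi(s)|\le C_0e^{-L}.\end{gathered}\tag{3.3}$$

By (3.2), we have $\|W_s\|\le2$, $\|T_s\|\le1/\eta$ and $|T_su-u|\le|T_su|$. The last inequality shows that the symmetric form $\langle u,v\rangle_s=v\cdot T_su+u\cdot T_sv$ satisfies

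$$\|u\|_s^2:=\langle u,u\rangle_s\ge|u|^2\qquad(s\in\Sigma).\tag{3.4}$$

Consequently every principal submatrix $T_s[S]$ has an inverse of norm at most $2$. Since $T_s$ is unit lower triangular, (3.4) also shows that its entries have modulus at most $2$.

Set

$$\sigma=1-\gamma/2,\qquad\omega=\gamma/4,\qquad M=W_\sigma T_0 .$$

Then $MW_0=W_\sigma$ and $\|M\|\le\Lambda$. The identity $T_\sigma=(1-\sigma)T_0+\sigma T_1$ gives

$$2\omega\|u\|_0^2\le\|u\|_\sigma^2.\tag{3.5}$$

The next lemma uses the fact that $\Sigma$ contains an interval. Its proof is Bernstein's classical argument with Chebyshev expansions.

**LEMMA 3.2.** *For all $j\ge0$,*

$$\|e^{t/2}M^jW_\sigma e^{-t/2}\|\le\Lambda^{j+1},\qquad|e^{t/2}M^jW_\sigma f|\le\Gamma\Lambda^{j+1},$$

$$|\xi M^jW_\sigma e^{-t/2}|\le\Gamma\Lambda^{j+1}e^{-L/2},\qquad|\xi M^jW_\sigma f|\le\Gamma\Lambda^{j+1}e^{-L/2}.$$

*Proof.* We have $\|b\|\le2/\eta$. For complex $s$ within $\eta/8$ of $[1-\gamma,1]$, a Neumann series gives

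$$\|W_s\|\le4,\qquad|W_sf|\le2\Gamma,\qquad|\xi W_s|\le2\Gamma,\qquad|\xi W_sf|\le\Gamma^2 .$$

This neighborhood contains the Bernstein ellipse of the interval with parameter $e^{\eta/8}$. The Chebyshev coefficients $V_m$ of $W_s$ on the interval therefore satisfy $\|V_m\|\le8e^{-m\eta/8}$. By (3.3), they also satisfy $\|e^tV_me^{-t}\|\le2C_0$. The three lines theorem gives $\|e^{t/2}V_me^{-t/2}\|\le Ce^{-m\eta/16}$.

Summing the expansion, we find $\|e^{t/2}W_se^{-t/2}\|\le C/\eta$ inside the ellipse with parameter $e^{\eta/32}$. That ellipse contains the disc $|s-\sigma|\le\gamma\eta/64$. Since $M=I-\sigma W_\sigma b$,

$$M^jW_\sigma=\sum_{i=0}^j\binom ji\frac{\sigma^i}{i!}\,\frac{d^iW_s}{ds^i}\Big|_{s=\sigma}.$$

Cauchy's estimate bounds the weighted norm of this sum by $(C/\eta)^{j+1}\le\Lambda^{j+1}$.

The same argument applies to $W_sf$, $\xi W_s$ and $\xi W_sf$, because $\pi$ vanishes on the interval. The geometric means of their complex bounds and their bounds in (3.3) are at most $C\Gamma$, $C\Gamma e^{-L/2}$ and $C\Gamma e^{-L/2}$, respectively. ∎

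To measure how well a vector is confined below a level $\lambda$, define

$$[u]_\lambda=\sup_{j\ge0}\Lambda^{-j}\big|e^{(t-\lambda)_+/2}M^ju\big| .$$

This norm dominates $|u|$ and is nonincreasing in $\lambda$. From $e^{x_+}\le1+e^x$ and the preceding bounds we obtain

$$[Mu]_\lambda\le\Lambda[u]_\lambda,\qquad[u]_{\lambda+d}\le|u|+e^{-d/2}[u]_\lambda\quad(d\ge0),\tag{3.6}$$

$$[W_0f]_0\le2\Lambda\Gamma,\qquad[W_sw]_\lambda\le2\Lambda|w|.\tag{3.7}$$

In the last inequality, $s\in\{0,\sigma\}$ and $w$ is supported in $\{k:t_k<\lambda\}$.

## 4. Proof of the lower bound.

The main difficulty is that levels need not increase with the index of the call. We shall find many places where the calls nevertheless split into a few classes with a triangular structure. Put

$$h=\log(1/\eta),\qquad\ell=h^3,\qquad p=h^4,\qquad N=\lceil h^{12}\rceil,\qquad q=\Big\lfloor\frac{\ell}{4\log C_0}\Big\rfloor .$$

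The $i$th *band* is $\mathcal B_i=\{k:i\ell\le t_k<(i+1)\ell\}$. Let $Q$ be a nonempty finite interval of integers. A *climb* of $Q$ consists of $q$ calls from each $\mathcal B_i$, $i\in Q$, such that those from each band precede those from the next.

**LEMMA 4.1.** *Let $j<k$, with $t_j$ below and $t_k$ above the bands of $Q$. If the interval of calls $J=[j,k]$ contains no climb of $Q$, then $|(T_0)_{kj}|\le\Lambda e^{-\ell/2}$.*

*Proof.* Cut $J$ from left to right into pieces $J_i$, starting with $i=\min Q$. Close $J_i$ as soon as it contains $q$ calls of $\mathcal B_i$. Since there is no climb, pieces with $i\in Q$ exhaust $J$.

Put $t'=t-i\ell$ on $J_i$. Let $J^-$, $J^0$ and $J^+$ be the sets where $t'<0$, $0\le t'<\ell$ and $t'\ge\ell$, respectively. Then $j\in J^-$, $k\in J^+$, and each piece contains at most $q$ elements of $J^0$.

Let $P=I-W_0[J]$. It is strictly lower triangular and has norm at most $1-\eta$. Since $J$ is an interval, $T_0[J]=(I-P)^{-1}$.

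Consider $P'=e^{t'}Pe^{-t'}$, partitioned according to the pieces. By (3.3), its $d$th block subdiagonal has norm at most $C_0e^{-d\ell}$, for $d\ge0$. The block diagonal part of $P'[J^0]$ has vanishing $q$th power, and the remainder has norm at most $2C_0e^{-\ell}$. Since $\sum_{m<q}C_0^m\le e^{\ell/4}$, it follows that $\|(I-P'[J^0])^{-1}\|\le2e^{\ell/4}$. Undoing the conjugation, we find that

$$V=P_{J^+J^-}+P_{J^+J^0}(I-P[J^0])^{-1}P_{J^0J^-}$$

has norm at most $Ce^{-3\ell/4}\le e^{-\ell/2}$.

The entry $(T_0)_{kj}$ is the sum, over increasing paths from $j$ to $k$, of products of entries of $P$. Split each path at its first vertex $y\in J^+$ and at the last vertex $x\in J^-$ before $y$. This gives

$$(T_0)_{kj}=\sum_{x,y}(T_0)_{ky}\,V_{yx}\,\big((I-P[J^-\cup J^0])^{-1}\big)_{xj}.$$

Both outer matrices have norm at most $1/\eta$, and the lemma follows. ∎

A *ladder* is a sequence of $N$ bands $S_1,\dots,S_N$ of increasing level, each with at most $p$ calls, together with integer labels $\beta(k)\in[0,2h]$ on their calls. We require three properties.

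- **(L1)** Within each $S_i$, the label is nondecreasing in $k$.
- **(L2)** For odd $\beta$ and $i<i'$, the calls of label $\beta$ in $S_i$ precede those of label $\beta$ in $S_{i'}$.
- **(L3)** If $j\in S_i$, $k\in S_{i'}$ and $i<i'$, then $|(T_0)_{kj}|\le\Lambda e^{-\ell/2}$, unless $\beta(j)<\beta(k)$ or the two labels are equal and odd.

**LEMMA 4.2.** *The levels in $[0,L/2]$ contain at least $\eta^{2/3}n$ ladders, each lying entirely above the preceding one.*

*Proof.* Let $d=6N$ and $j_0=\lfloor h/(2\log d)\rfloor$. Then $d^{j_0}\le\eta^{-1/2}$ and $j_0\ge h/(25\log h)$. Use the bands numbered $0,\dots,K-1$, where $K$ is a multiple of $d^{j_0}$ between $L/(4\ell)$ and $L/(2\ell)$. Their average size is at most $4\ell/\varepsilon$.

For $0\le j\le j_0$, divide these band indices into consecutive blocks of length $d^j$. Let $U(Q)$ be the largest number of climbs of $Q$ that occur one entirely after another. Let $\bar U_j$ be its average over the blocks of length $d^j$. If $Q\subset R$, then $U(Q)\ge U(R)$. Also,

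$$\bar U_0\le\frac{4\ell}{\varepsilon q}\le\frac{h}{250\log h}\le\frac{j_0}{10}.$$

Hence $\bar U_j-\bar U_{j+1}\le1/10$ for some $j<j_0$.

Call a block of length $d^j$ *good* if it has the same value of $U$ as its parent block and contains a band with at most $40\ell/\varepsilon$ calls. Each condition fails for at most one tenth of the blocks. Therefore at least half of the parents have $3N$ or more good children. The number of these parents is at least $K\sqrt\eta/2\ge\eta^{2/3}n$. We construct a ladder in each of them.

Let $R$ be such a parent. Group $3N$ good children, in order, into triples $Q_i^-,Q_i,Q_i^+$. Choose a band $S_i$ in $Q_i$ with at most $40\ell/\varepsilon\le p$ calls. Then $U(R)\le40\ell/(\varepsilon q)\le h$.

Fix $U(R)$ successive climbs of $R$. For a child $Q$, let $I_m(Q)$ be the smallest interval of calls containing the part of the $m$th climb that belongs to $Q$. If $Q$ is good, every interval containing a climb of $Q$ meets some $I_m(Q)$. Otherwise we would have $U(Q)>U(R)$.

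Let $I_{m,i}$ be the smallest interval containing $I_m(Q_i^-)$ and $I_m(Q_i^+)$. These intervals are disjoint and ordered lexicographically in $(m,i)$. Give $k\in S_i$ the label $2m-1$ if $k\in I_{m,i}$. If $k$ lies in none of the intervals $I_{1,i},I_{2,i},\dots$, its label is twice the number of them that precede it. Properties (L1) and (L2) follow.

Suppose that an entry in (L3) exceeds the stated bound. Then $j<k$, and by Lemma 4.1 the interval $[j,k]$ contains a climb of $Q_i^+$ followed by a climb of $Q_{i'}^-$. The intervals spanned by these climbs meet some $I_m(Q_i^+)$ and some $I_{m'}(Q_{i'}^-)$, respectively. Their order forces $m\le m'$. Thus

$$\beta(j)\le2m-1\le2m'-1\le\beta(k),$$

which proves (L3). ∎

We now define the descent iteration. Fix a ladder, and let $\lambda_i$ be the lower endpoint of the levels of $S_i$. Given $u_i$, put $\rho_i=T_0u_i$. Let $v_i$ and $z_i$ be the vectors supported in $\{t\ge\lambda_i\}$ that solve

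$$T_\sigma v_i=\rho_i,\qquad T_0z_i=\rho_i\qquad\text{on }\{t\ge\lambda_i\}.\tag{4.1}$$

For $i<N$, set $u_{i+1}=u_i-\omega v_i$. The result of the ladder is $z_N$.

The vectors $w_i=\rho_i-T_\sigma v_i$ and $w_i'=\rho_i-T_0z_i$ are supported in $\{t<\lambda_i\}$, and

$$v_i=Mu_i-W_\sigma w_i,\qquad z_i=u_i-W_0w_i',\qquad|w_i|,|w_i'|\le3\Lambda|u_i|.\tag{4.2}$$

**LEMMA 4.3.** *For every $u_1$,*

$$\max_{i\le N}|u_i|\le e^\ell[u_1]_{\lambda_1},\qquad[z_N]_{\lambda_N+\ell}\le\tfrac12[u_1]_{\lambda_1}.$$

*Proof.* In this proof, $O_*(x)$ denotes a quantity of norm at most $\eta^{-C}x$. Note that $N,p\le1/\eta$. Put

$$m=\max_{i\le N}[u_i]_{\lambda_i},\qquad\theta=e^{-\ell/2}m.$$

By (3.6), (3.7) and (4.2), both $[v_i]_{\lambda_i}$ and $[z_i]_{\lambda_i}$ are $O_*(m)$. Hence $v_i$ and $z_i$ differ by $O_*(\theta)$ from their restrictions $\bar v_i$ and $\bar z_i$ to $S_i$. These restrictions satisfy (4.1) up to $O_*(\theta)$. On $\{t\ge\lambda_i\}$ we therefore have

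$$\rho_{i+1}=\rho_i-\omega T_0\bar v_i+O_*(\theta)=T_0(\bar z_i-\omega\bar v_i)+O_*(\theta).\tag{4.3}$$

Let $\mathcal V_{i,\beta}$ be the space of vectors supported on the calls of label $\beta$ in $S_i\cup\dots\cup S_N$. Define

$$E_{i,\beta}=\sup\{\rho_i\cdot y:\ y\in\mathcal V_{i,\beta},\ \|y\|_0\le1\},\qquad\alpha_{i,\beta}=\theta+\sum_{\beta'<\beta}E_{i,\beta'} .$$

We claim that, with $\chi=(1+\omega/(50p^2))^{-1/2}$,

$$E_{i+1,\beta}\le\chi E_{i,\beta}+O_*(\alpha_{i,\beta}).\tag{4.4}$$

Fix $i<N$ and $\beta$, write $\alpha=\alpha_{i,\beta}$, and let $S$ be the set of calls of label $\beta$ in $S_i$. On the calls of any label $\beta'$ in $S_i$, the vector $\rho_i$ is $O_*(E_{i,\beta'})$. By (L1), the calls of label below $\beta$ form an initial segment of $S_i$. Triangularity and (3.4) show that the parts of $\bar v_i$ and $\bar z_i$ on this segment are $O_*(\alpha)$. Their parts on $S$ consequently differ by $O_*(\alpha)$ from

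$$\hat v=T_\sigma[S]^{-1}(\rho_i|_S),\qquad\hat z=T_0[S]^{-1}(\rho_i|_S).$$

Test (4.3) with $y\in\mathcal V_{i+1,\beta}$, where $\|y\|_0\le1$. By (L3), the parts of $\bar v_i$ and $\bar z_i$ with label above $\beta$ contribute $O_*(\theta)$. If $\beta$ is even, so do the parts with label $\beta$. The second expression in (4.3) then gives $E_{i+1,\beta}=O_*(\alpha)$, and (4.4) holds.

Now let $\beta$ be odd. By (L2), $y\cdot T_0x=\langle x,y\rangle_0$ for every $x$ supported in $S$. Let $g\in\mathcal V_{i,\beta}$ represent $\rho_i$ on that space in the inner product $\langle\cdot,\cdot\rangle_0$, so that $\|g\|_0=E_{i,\beta}$. The two expressions in (4.3) give

$$E_{i+1,\beta}\le\mu+O_*(\alpha),\qquad\mu=\min\{\|g-\omega\hat v\|_0,\ \|\hat z-\omega\hat v\|_0\}.$$

Since $2\langle g,\hat v\rangle_0=2\rho_i\cdot\hat v=\|\hat v\|_\sigma^2$, inequality (3.5) yields

$$\mu^2\le E_{i,\beta}^2-\frac\omega2\|\hat v\|_\sigma^2 .$$

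On the other hand, $\|T_\sigma[S]\|\le2p$, and so

$$\|\hat z\|_0^2=2\hat z\cdot T_\sigma\hat v\le4p\|\hat z\|_0\|\hat v\|_\sigma .$$

With (3.5), this gives $\mu\le5p\|\hat v\|_\sigma$. Eliminating $\|\hat v\|_\sigma$ from the two bounds gives $\mu\le\chi E_{i,\beta}$. This proves (4.4).

The matrix of the recurrence (4.4) is $\chi I$ plus a strictly triangular matrix of order at most $2h+1$ and norm at most $\eta^{-C}$. For $i\le N$, the binomial theorem bounds its $i$th power by $e^{Ch^2}\chi^i$. Since $E_{1,\beta}=O_*(|u_1|)$, we conclude that

$$\sum_\beta E_{i,\beta}+|v_i|+|z_i|\le e^{Ch^2}(\chi^i|u_1|+\theta).$$

Summation gives $|u_i|\le e^{Ch^2}(|u_1|+\theta)$. By (3.6), $[u_{i+1}]_{\lambda_{i+1}}\le|u_{i+1}|+O_*(\theta)$. Hence

$$m\le e^{Ch^2}\big([u_1]_{\lambda_1}+e^{-\ell/2}m\big).$$

As $\ell=h^3$, the last term can be absorbed, and $m\le e^{Ch^2}[u_1]_{\lambda_1}$. This proves the first assertion. Finally,

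$$[z_N]_{\lambda_N+\ell}\le|z_N|+O_*(\theta)\le e^{Ch^2}(\chi^N+e^{-\ell/2})[u_1]_{\lambda_1}.$$

The second assertion follows because $\chi^N\le e^{-ch^4}$. ∎

*Proof of Theorem 3.1.* Start with the vector $W_0f$ and pass through the ladders of Lemma 4.2 in order, using the result of each as the input to the next. Call the final result $u^*$. By (3.7) and Lemma 4.3,

$$|u^*|\le2\Lambda\Gamma\,2^{-\eta^{2/3}n}.$$

Moreover, $|\xi|\le|\xi W_0|\,\|T_0\|\le\Gamma/\eta$. Therefore

$$|\xi u^*|\le2\eta^{-3}e^{6\eta n}\,2^{-\eta^{2/3}n}<\tfrac12 .\tag{4.5}$$

We now evaluate $\xi u^*$ in a second way. There are at most $L/\ell$ steps in all. By (4.2), each has the form

$$u\mapsto(I-\omega M)u+W_\sigma w\qquad\text{or}\qquad u\mapsto u+W_0w,$$

where $w$ is supported in $\{t\le L/2\}$ and $|w|\le6\Lambda^2e^\ell\Gamma$. Thus $u^*$ is the sum of one term $(I-\omega M)^jW_0f$ and at most $L/\ell$ terms $(I-\omega M)^jW_sw$. In each term $j\le L/\ell$, and $s\in\{0,\sigma\}$.

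Expand the powers, and use $MW_0=W_\sigma$, Lemma 3.2 and (3.3). Since $|e^{t/2}w|\le e^{L/4}|w|$, we obtain

$$|\xi u^*-1|\le C(\eta)\,(1+L)\,\Gamma^2\,(1+\Lambda)^{L/\ell}\,e^{-L/4},$$

where $C(\eta)$ does not depend on $n$. The logarithm of the product of the last three factors is at most $6\eta n+3L/h^2-L/4\le-L/8$. Hence $|\xi u^*-1|<1/2$ for large $n$. This contradicts (4.5), so (3.1) is impossible. ∎

## 5. Two constructions.

We first show that geometric convergence in Corollary 3.1 cannot be replaced by any slower decay.

**THEOREM 5.1.** *Let $1\le\alpha_n=o(n)$. There are integers $m_i$ such that Algorithm 2.1, with $\tau=1$ and with $\Psi_{m_i}$ in the $i$th step, has the following property. For every $\delta<1$, we have $\mathcal E_n(\delta)\le e^{-\alpha_n}$ for all sufficiently large $n$.*

*Proof.* Take $m_i=\max\{1,\lfloor\inf_{n\ge i}\sqrt{n/\alpha_n}\rfloor\}$. This sequence is nondecreasing and tends to infinity. For large $n$, the number of steps completed within $n$ calls is at least $\lfloor n/m_n\rfloor\ge\sqrt{n\alpha_n}-1$.

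For fixed $\delta<1$, we have $\delta^{m_i}\le\kappa/6$ for all but finitely many $i$. By Lemma 2.1, the exceptional steps contribute a bounded factor, and each other step contributes a factor $1-\kappa$. The result follows because $\sqrt{n\alpha_n}/\alpha_n\to\infty$. ∎

We next improve the bound $r_*(\eta)\ge c\eta$ given by damping. The construction uses the classical Uzawa iteration with every inner solve started from zero.

**ALGORITHM 5.1 (COLD CYCLE).** *Set $Y_0=0$. For $i=0,\dots,m-1$, set*

$$X_{i+1}=\Psi_m(F-B^TY_i),\qquad Y_{i+1}=Y_i+Q_B^{-1}(BX_{i+1}-G).$$

**THEOREM 5.2.** *Let $\gamma,\delta_0\in(0,1)$. For all sufficiently small $\eta$,*

$$c\sqrt{\frac{\eta}{\log(1/\eta)}}\ \le\ r_*(\eta)\ \le\ C\,\frac{\log\log(1/\eta)}{\log(1/\eta)} .$$

*The left inequality is attained by a method that also has $r(1-\eta)>0$.*

*Remark 5.1.* We have not determined the order of $r_*(\eta)$ between these bounds.

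*Proof.* The right inequality is Theorem 3.1. For the left, normalize the solution to have norm one. In Algorithm 5.1, put $y_i=Y-Y_i$, $\phi=X+B^Ty_i$ and $D=X_{i+1}=\Psi_m(\phi)$. Then $y_{i+1}=y_i-B(D-X)$. For any $\delta\le1$ we have $\|D-\phi\|\le\|\phi\|$, and hence

$$\|y_{i+1}\|^2\le\|y_i\|^2+\|D-\phi\|^2-\|B^Ty_i\|^2\le(\|y_i\|+\|X\|)^2 .$$

Thus $y_i$ and $\phi$ have norm at most $Cm$ throughout the cycle. Furthermore,

$$y_{i+1}=(I-BB^T)y_i-B(D-\phi),\qquad X-D=-B^Ty_i-(D-\phi).$$

The relative error after the cycle is therefore at most $Cm$ for every $\delta\le1$. For $\delta\le\delta_0$ and large $m$, it is at most $C(\gamma^{m-1}+m\delta_0^m)\le e^{-cm}$.

Define a sweep as follows. Apply the cold cycle to the residual equations and add the resulting correction. Then take $\lceil C'\log m\rceil$ steps of Algorithm 2.1, with $\tau=1$ and with $\Psi_{m'}$, where $m'=\lceil\eta^{-1}\log(6/\kappa)\rceil$.

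By Lemma 2.1, we can choose $C'=C'(\gamma)$ so that a sweep halves the error whenever $\delta\le1-\eta$. If $\delta\le\delta_0\le1-\eta$, it reduces the error by the factor $e^{-cm}$. Take $m=\lceil(\eta^{-1}\log(1/\eta))^{1/2}\rceil$. A sweep then uses at most $Cm^2$ calls, and repeated sweeps give $r(\delta_0)\ge c/m$. ∎

## 6. Stationary algorithms.

For multistep versions of Algorithm 2.1 with constant coefficients, a much stronger restriction holds. It is already visible for a linear solver in two dimensions.

**ALGORITHM 6.1 (MULTISTEP UZAWA).** *With finite sums over $j\ge0$ and fixed real coefficients, set*

$$\begin{aligned}D_i&=\Psi\Big(F-\sum_j\big[p_jAX_{i-j}+p_j'B^TY_{i-j}+p_j''B^TQ_B^{-1}(BX_{i-j}-G)\big]\Big),\\ X_{i+1}&=\sum_j\big[a_jX_{i-j}+b_jD_{i-j}\big],\\ Y_{i+1}&=\sum_j\big[a_j'Y_{i-j}+b_j'Q_B^{-1}(BX_{i+1-j}-G)\big].\end{aligned}$$

*For consistency, each of the sequences $p_j,p_j',a_j,a_j'$ has sum one.*

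**THEOREM 6.1.** *There are $c,\varepsilon_0>0$, depending only on $\delta_0\in(0,1)$, with the following property. Consider Algorithm 6.1 with $H_1=H_2=\mathbb R^2$ and $A=B=Q_B=I$, and let $0<\varepsilon<\varepsilon_0$. Suppose that the errors are $O(e^{-\varepsilon i})$ for all starting values and all linear $\Psi$ of accuracy $\delta_0$. Then the errors grow geometrically for some starting values and some linear $\Psi$ of accuracy $1-c\varepsilon/\log(1/\varepsilon)$.*

*Remark 6.1.* Within this class, stability at $1-\eta$ limits the rate at $\delta_0$ to $C\eta\log(1/\eta)$, regardless of the length of the recurrence. By Lemma 2.1, simple damping is optimal in the class up to the logarithm. The rate in Theorem 5.2 cannot be attained in this class.

The proof is an analytic interpolation argument of the kind used for gain margins in [12].

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Take $F=G=0$ and $\Psi(\phi)=\mu\phi$, which has accuracy $|1-\mu|$. Write $a(\zeta)=\sum a_j\zeta^j$, and similarly for the other sequences. A nonzero solution proportional to $\zeta^{-i}$ exists whenever $P(\zeta)+\mu R(\zeta)=0$, where

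$$P=(1-\zeta a)(1-\zeta a'),\qquad R=\zeta b\,\big[(p+p'')(1-\zeta a')+p'b'\big].$$

Here $P(0)=1$, $R(0)=0$, and $P$ vanishes at least to second order at $1$.

Let $H=R/(P+R)$, so that $P+\mu R=(P+R)(1-(1-\mu)H)$. By hypothesis, $H$ is analytic and bounded by $1/\delta_0$ in $|\zeta|<e^\varepsilon$. Thus $V(z)=1-H(e^{-z})$ is analytic and bounded for $\operatorname{Re}z>-\varepsilon$, and vanishes to second order at zero.

Put $d=\varepsilon/\log(1/\varepsilon)$, $\eta=cd$ and $x=4\eta$, with $c<1/4$. Suppose that no $\mu$ with $|1-\mu|\le1-\eta$ gives geometric growth. Then $(1-\eta)|H|<1$ in the unit disc, and Schwarz's lemma gives $(1-\eta)|H(\zeta)|\le|\zeta|$.

It follows that $g=\eta+(1-\eta)V$ has positive real part in the right half plane, and that $g(x)\ge1-e^{-x}\ge2\eta$. In particular, $V(x)\ge g(x)/2\ge\eta$, so $y=V(x)/x^2\ge1$ for small $\varepsilon$. The Schwarz–Pick inequality gives

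$$|g(z)|\le g(x)\frac{|z+x|^2}{x\operatorname{Re}z}.$$

Hence $|V(z)/z^2|\le18xy/d=72cy$ on $\operatorname{Re}z=d$. On $\operatorname{Re}z=-\varepsilon/2$, the same function is bounded by $C/\varepsilon^2$. The three lines theorem at $z=x$ yields

$$y\le(72cy)^{1-\theta}(C/\varepsilon^2)^\theta,\qquad\theta=\frac{d-x}{d+\varepsilon/2}\le\frac2{\log(1/\varepsilon)}\le\frac12 .$$

Since $y\ge1$, this implies $1\le C'(72c)^{1-\theta}$, where $C'$ depends only on $\delta_0$. This is false when $c$ is sufficiently small. ∎
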